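# The Local Density Barrier: Tight Computational-Statistical Tradeoffs for Every Graph Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing whether a Gaussian graphical model on $d$ variables contains a hidden copy of a graph $H$, using $T$ statistical queries with effective sample size $N$. Lu et al. (2018) proved a lower bound for polynomial $T$, which for this problem requires $H$ to have fewer than $\sqrt d$ vertices. We determine the threshold for every $H$, at budgets ranging from polynomial to exhaustive search. Put $k\approx\log T/\log d$. In the diagonally dominant regime, edges of weight $\theta$ become detectable when

$$\theta\Big(m_k+\frac1d\sum_{i\le k}\Delta_i^2+\frac{m^2}{d^2}\Big)^{1/2}+\frac{\theta^2m}{\sqrt d}\ \asymp\ \frac1{\sqrt N}.$$

Here $m$ is the number of edges of $H$, $m_k$ is the largest number of edges on $k$ vertices, and $\Delta_1\ge\Delta_2\ge\cdots$ are the degrees. The upper and lower bounds agree within a constant factor if $H$ has at most $d^{1-\delta}$ vertices, and within $O(\log d)$ in general. The null graph need not be empty. As a consequence, we identify the patterns that have a computational-statistical gap.

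## 1. Introduction

Combinatorial inference asks whether the conditional independence graph of a random vector contains a prescribed structure (Neykov et al., 2016). Statistically optimal tests usually scan over all locations of the structure, so it matters how much power is lost under a smaller budget.

Lu et al. (2018, Theorem 7) gave a general lower bound in the oracle computational model. They showed that polynomially many queries are powerless if the vertex cut ratio $\zeta$ stays above one and

$$\theta\le\frac{\kappa\log\zeta}{(\log d+\log\zeta)\sqrt{\mu N}}\ \wedge\ \frac{\sqrt\mu}{8\bar\Delta}\ \wedge\ \frac1{2\bar\gamma\sqrt\mu}.\tag{1}$$

Here $\mu$ is the weak edge density, and $\bar\gamma$ is at least the number of vertices of the structure. We read their sparsity parameter as a bound $\bar\Delta$ on the degrees. They matched (1) up to logarithmic factors in three examples.

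For testing the empty graph against the copies of a graph on $s$ vertices, this bound has three limitations. The condition $\zeta>1$ forces $s<\sqrt d$. The density $\mu$ then always lies in $[1/4,1/2]$, so it does not distinguish one graph from another. Finally, the last term of (1) requires $\theta\le1/s$, even for a cycle.

**Our Contribution:** First, we replace $\mu$ and $\zeta$ by an explicit *local density profile*, and prove a lower bound for every pattern and every budget (Theorem 3). Neither $\zeta>1$ nor the last term of (1) is needed.

Second, we give matching tests for every pattern (Theorem 6 and Corollary 7). For a clique of any size $s\le d^{1-\delta}$, for instance, the threshold with $d^k$ queries is $\theta\asymp1/((k+s^2/d)\sqrt N)$ for $4\le k\le s$.

Third, we compare this threshold with the information-theoretic one (Proposition 8). The edge density criterion for a gap proposed by Lu et al. is correct, up to logarithms, for all patterns with $s\le\sqrt d$. It can fail for larger patterns, and we give the criterion that holds in general. We also strengthen (1) for arbitrary families of alternatives (Proposition 5).

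**Related Work:** The oracle model goes back to Kearns (1998) and Feldman et al. (2013), and Wang et al. (2015) applied it to structure detection. Cao et al. (2018) and Jin et al. (2020) proved analogues of (1) for Ising models and polynomial budgets. Brennan et al. (2021) gave a statistical query lower bound for a planted regular subgraph in a Gaussian graphical model. For sparse PCA, Ding et al. (2019) obtained a subexponential tradeoff by scanning small subsets, an idea that our scan test borrows.

The closest results for general patterns concern models with independently observed edges. Yu et al. (2024) showed that star counts are optimal among constant-degree polynomials. Elimelech & Huleihel (2025) showed that the edge count, maximum degree and maximum subgraph density govern the statistical and logarithmic-degree limits in dense random graphs, with a slack of $d^{\varepsilon}$. Choi et al. (2026) found low-degree thresholds, at polynomial order, for several patterns in Gaussian noise. These works anticipate our profile at $k=2$. Our additions are the whole curve in $k$ for every pattern, its determination within constants, and the treatment of graphical models, where a term quadratic in $\theta$ appears.

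**Notation:** The letters $c,C$ denote positive absolute constants that may change between lines. For matrices, $\langle B,W\rangle=\operatorname{tr}(B^\top W)$, and $\|B\|$ is the operator norm. The order $\le$ is entrywise and $\preceq$ is semidefinite. For $B\ge0$, let $r(B)$ be its largest row or column sum. Then $r$ is submultiplicative and $\|B\|\le r(B)$. For a random variable, $\|\cdot\|_{L_p}$ is the $L_p$ norm.

**Organization:** §2 sets up the problem and the oracle, and §3 states the results. The proofs are completed in Appendices A and B.

## 2. Background

### 2.1. Combinatorial Inference Problems

Let $G_0$ be a known graph on $[d]$, called the null base, with adjacency matrix $A_0$. Let $\mathcal E$ be a family of nonempty edge sets. Each $S\in\mathcal E$ has vertex set $V(S)$ and adjacency matrix $A_S$. For $\theta>0$, put

$$\Theta_0=I+\theta A_0,\qquad\Theta_S=\Theta_0+\theta A_S .$$

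We test $\mathbb P_0=\mathcal N(0,\Theta_0^{-1})$ against $\{\mathbb P_S=\mathcal N(0,\Theta_S^{-1}):S\in\mathcal E\}$. Let $\Delta$ be the largest degree in any $S\in\mathcal E$. Throughout we assume

$$\theta\,r(A_0)\le1/8,\qquad\theta\Delta\le1/8.\tag{2}$$

This is implied by the second term of (1).

Our main case is a pattern $H$ on the vertex set $[s]$, $s\le d$, with $m\ge1$ edges. We write $A$ for its adjacency matrix, padded with zeros to size $d\times d$, and $\mathcal E_H$ for the family of all its copies in $[d]$. A copy may share edges with $G_0$. Our results also cover subfamilies of $\mathcal E_H$, so such copies can be excluded, as in the null-alternative separators of Lu et al.

### 2.2. Oracle Computational Model

**Definition 1** (Statistical Query Oracle). *A query is a measurable function $q:\mathbb R^d\to[-1,1]$. An answer $z$ is valid for a distribution $\mathbb P$ if*

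$$|z-\mathbb E_{\mathbb P}q|\le\max\Big\{1/N,\ \sqrt{2\big(1-(\mathbb E_{\mathbb P}q)^2\big)/N}\Big\}.$$

*An oracle with effective sample size $N$ returns answers that are valid for the true distribution.*

An algorithm makes at most $T\ge1$ queries, possibly adaptive and randomized, and then accepts or rejects the null. Its *risk* is its type I error plus its largest type II error over $\mathcal E$.

The oracle of Lu et al., with $n$ samples, $T$ queries and tail probability $\xi$, has this tolerance with $N=n/\log(T/\xi)$. It may also fail with probability $2\xi$, which adds at most $4\xi$ to the risk in our upper bounds. A lower bound for one $N$ holds for all smaller $N$, and (1) is stated for $N=n/\log(1/\xi)$.

## 3. Main Results

### 3.1. A General Computational Lower Bound

**Definition 2** (Local Density Profile). *For an integer $k\ge2$, let $m_k$ be the largest number of edges of $H$ spanned by at most $k$ vertices. Let $\Delta_1\ge\Delta_2\ge\cdots$ be the degrees of $H$, followed by zeros. The profile and the effective signal at level $k$ are*

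$$\beta_k=m_k+\frac1d\sum_{i\le k}\Delta_i^2+\frac{m^2}{d^2},\qquad\sigma_k=\theta\sqrt{\beta_k}+\frac{\theta^2m}{\sqrt d}.$$

With $d^k$ queries one can guess the positions of $k$ vertices. The three terms of $\beta_k$ are the contributions of edges with two, one and no guessed endpoints. The last term of $\sigma_k$ comes from the increase in the marginal variances.

Averaging over the $k$-subsets of a $j$-set gives, for $j\ge k\ge2$,

$$m_j\le2(j/k)^2m_k,\qquad\text{and hence}\qquad\sigma_k\le\sigma_j\le\sqrt2\,(j/k)\,\sigma_k.\tag{3}$$

We write $L=\log(ed/s)\ge1$. Our main theorem shows that guessing vertices is essentially the best use of a query budget.

**Theorem 3.** *There is an absolute constant $\kappa_1>0$ with the following property. Let $H$ and $G_0$ be arbitrary graphs satisfying (2), and let $\mathcal E\subseteq\mathcal E_H$ with $|\mathcal E|=\rho|\mathcal E_H|$. Suppose that $k\ge2$, $N\ge L^2$ and*

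$$\sigma_k\le\kappa_1/\sqrt N .$$

*Then there is an oracle against which every algorithm with at most $T$ queries has risk at least $1-2T\rho^{-1}e^{-kL}$.*

*Proof.* We show that the uniform mixture over any fraction $e^{-kL}$ or more of the copies has $\chi^2$ divergence $O(\sigma_k^2)$ from the null. The main step is Lemma 12, which bounds the average of a matrix over any large set of relabelings. The details are in §A.4. □

As an example, take a cycle of length $s=d^{0.4}$, with $N=s$ and a polynomial budget. Bound (1) stops at $\theta\asymp1/s$, whereas Theorem 3 reaches the true threshold $\theta\asymp1/\sqrt s$.

A degree condition such as (2) cannot be dropped. For a star with $\Delta\le\sqrt d$ leaves and an empty null base, the hub has variance $1/(1-\theta^2\Delta)$. When $\theta\Delta\gg1$, its deviation from one is much larger than $\sigma_2\asymp\theta$.

For the three examples of Lu et al., we obtain a bound for all sizes and budgets. Their $s$-nearest neighbor graph joins the vertices of an $s$-cycle that are within distance $s/4$.

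**Corollary 4** (Cliques and Nearest Neighbor Graphs). *Let $k\ge2$, $N\ge L^2$ and*

$$\theta\le\frac{\kappa_1}{2(k+s^2/d)\sqrt N}\wedge\frac1{8s}.$$

*For some oracle, testing the empty graph against an $s$-clique or an $s$-nearest neighbor graph with $T$ queries has risk at least $1-2Te^{-kL}$. For $s>3$, testing a $3$-clique against an $s$-clique has risk at least $1-4Te^{-kL}$.*

*Proof.* Every graph on $[s]$ has $\beta_k\le(k+s^2/d)^2$ and $\theta^2m/\sqrt d\le\theta s/\sqrt d\le\theta(k+s^2/d)$. So Theorem 3 applies.

For the last claim, pad the triangle with isolated vertices. The oracle of Lemma 9 reproduces the transcript of the empty graph for all but a fraction $2Te^{-kL}$ of the triangles, and likewise of the $s$-cliques. □

We next treat an arbitrary family $\mathcal E$. Let $m_k$ now be the maximum over $S\in\mathcal E$, and let $\mu=\max_{S,S'}|S\cap S'|/|V(S\cap S')|^2$ be the weak edge density, with $0/0=0$.

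**Proposition 5.** *Assume (2) and $\theta^2|S|\le1$ for all $S\in\mathcal E$. Suppose that, for some $\zeta>1$, independent uniform $S,S'\in\mathcal E$ satisfy*

$$\mathbb P\big(|V(S)\cap V(S')|\ge j\big)\le\zeta^{-j}\qquad(j=0,1,2,\dots).\tag{4}$$

*If $k\ge2$ and $\theta^2\min\{m_k,(\mu+\theta^2\Delta^2)k^2\}\le c/N$, then for some oracle every algorithm with at most $T$ queries has risk at least $1-2T\zeta^{-k/2}$.*

This contains (1). We read the vertex cut ratio as it is used in Corollary 8 of Lu et al.: for fixed $S$, the number of $S'$ with cut number $j$ drops by a factor of at least $\zeta$ as $j$ increases by one. A cut contains $V(S)\cap V(S')$, so (4) holds. The last two terms of (1) give $\theta^2\Delta^2\le\mu$ and $\theta^2|S|\le1/4$. For $T\le d^\eta$, the choice $k=2+\lceil2(\eta+1)\log d/\log\zeta\rceil$ then gives risk at least $1-2/d$. The option of using $m_k$ is a gain for sparse structures, where $m_k=O(k)$.

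### 3.2. Upper Bounds

Let $X$ be the observed vector and $Y=\Theta_0X$. For a matrix $W$ with $\|W\|_F=1$, define $Q_W=Y^\top WY-\langle W,\Theta_0\rangle$. We use the following matrices, at most $3d^k$ in total.

**The Local Scan Test.** Fix a subgraph of $H$ with at most $k$ vertices and $m_k$ edges. Let $W$ range over the adjacency matrices of its copies, divided by $\sqrt{2m_k}$.

**The Degree Test.** Let $W=v\mathbf 1^\top/\sqrt d$. Here $v$ is obtained by placing the $k-1$ largest degrees of $H$ in any distinct coordinates and normalizing to unit length.

**The Global Tests.** Take $W=\mathbf 1\mathbf 1^\top/d$ and $W=I/\sqrt d$.

To obtain bounded queries without a logarithmic loss in accuracy, we slice $Q_W$ dyadically, following Feldman (2017). Let $t_0=0$ and $t_i=2^{i-1}$ for $i\ge1$, and let $i_*$ be the first index with $t_{i_*}\ge\sqrt N$. For every $W$ and $1\le i\le i_*$, we query $2f_i^\pm-1$, where

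$$f_i^\pm=\min\Big\{1,\frac{(\pm Q_W-t_{i-1})_+}{t_i-t_{i-1}}\Big\}.$$

We reject if some answer is not valid for $\mathbb P_0$.

**Theorem 6.** *There is an absolute constant $\kappa_2$ with the following property. If (2) holds and $\min\{1,\sigma_k\}\ge\kappa_2/\sqrt N$, then this test has risk zero on $\mathcal E_H$ against every oracle. It makes at most $6d^k\log_2N$ nonadaptive queries.*

Theorems 3 and 6 together give the tradeoff curve.

**Corollary 7** (Computational Threshold). *Let $\mathcal E=\mathcal E_H$, and assume (2), $N\ge\max\{\kappa_2^2,L^2\}$ and $T\ge\max\{d^4,(6\log_2N)^2\}$. Put $k=\lceil\log T/\log d\rceil$ and $\varepsilon=L/\log(ed)$.*

*(i) If $\sigma_k\sqrt N\le c\varepsilon$, then for some oracle every algorithm with at most $T$ queries has risk at least $1-2/T$.*

*(ii) If $\sigma_k\sqrt N\ge C$, then some algorithm with at most $T$ queries has risk zero against every oracle.*

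*We have $\varepsilon\ge\delta$ when $s\le d^{1-\delta}$, and $\varepsilon\ge1/\log(ed)$ always.*

*Proof.* For (i), apply Theorem 3 at level $k'=\lceil2k/\varepsilon\rceil$. Then $e^{-k'L}\le T^{-2}$, and $\sigma_{k'}\le5\sigma_k/\varepsilon$ by (3). For (ii), apply Theorem 6 at level $k''=\lfloor\log T/(2\log d)\rfloor\ge\max\{2,k/3\}$, and use (3) again. □

The table solves $\sigma_k\asymp N^{-1/2}$ for $2\le k\le s$, within the range (2).

| Pattern | Threshold for $\theta$ |
|---|---|
| Clique or nearest neighbor graph | $N^{-1/2}(k+s^2/d)^{-1}$ |
| Complete bipartite $K_{a,b}$, $a\le b$ | $N^{-1/2}\big[(k\wedge a)(k+b^2/d)+a^2b^2/d^2\big]^{-1/2}$ |
| Cycle or matching | $(kN)^{-1/2}\wedge\big(d/(s^2N)\big)^{1/4}$ |

For $k=2$ our queries do not depend on $H$. Hence, for any class of patterns and a polynomial budget, the threshold is governed by the smallest $\sigma_2$ in the class.

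We finally compare with tests that see $n$ samples and have unlimited computation. Put

$$\mu'=\max_{k\ge2}m_k/k,\qquad\omega=\theta^2\mu'+\sigma_2^2 .$$

When $2s\le d$, every induced subgraph of a copy of $H$ is the intersection of two copies. Then $\mu'$ is the strong edge density of Lu et al., and $\mu\in[1/4,1/2]$.

**Proposition 8.** *Let $\mathcal E=\mathcal E_H$ and assume (2). Every test based on $n$ samples has risk at least $1-C\sqrt{n\omega}$. If $n\min\{1,\omega\}\ge C\log d$, then some test has risk $O(d^{-2})$.*

For $\omega\le1$, and up to logarithmic factors, we obtain:

- **Information-Theoretic Bound:** the required sample size is $1/\omega$.
- **Computationally-Efficient Bound:** with polynomially many queries, it is $1/\sigma_2^2$.

The ratio of these two quantities is

$$\frac{\omega}{\sigma_2^2}\asymp1+\frac{\mu'}{1+\Delta^2/d+m^2/d^2+\theta^2m^2/d}.\tag{5}$$

For $s\le\sqrt d$ the denominator is bounded, so (5) is of order $\mu'/\mu$, as the edge density criterion predicts. For larger patterns, $\mu\ll\mu'$ need not produce a gap. The ratio (5) is bounded for $K_{a,b}$ with $a\le b^2/d$, although $\mu'\asymp a$. It is also bounded for cliques with $s\ge d^{2/3}$, as in submatrix detection (Ma & Wu, 2015).

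## 4. Conclusion

In the oracle model and under (2), the cost of detecting a pattern is determined by its densest small subgraphs, its largest degrees and its number of edges. Our lower bound assumes $N\ge\log^2(ed/s)$. A factor of at most $O(\log d)$ remains open for patterns on $d^{1-o(1)}$ vertices. The threshold outside the range (2) is also open.

## A. Proofs of the Lower Bounds

### A.1. From Mixtures to Oracles

Let $\ell_S=d\mathbb P_S/d\mathbb P_0$. For $\mathcal F\subseteq\mathcal E$, let $\mathbb E_{\mathcal F}$ denote expectation over independent uniform $S,S'\in\mathcal F$. Put

$$\chi^2(\mathcal F)=\operatorname{Var}_0(\mathbb E_{\mathcal F}\ell_S)=\mathbb E_{\mathcal F}\,\mathbb E_0[\ell_S\ell_{S'}]-1 .$$

The first lemma is the standard argument of Feldman et al. (2013).

**Lemma 9.** *Suppose that $\chi^2(\mathcal F)\le1/(3N)$ whenever $|\mathcal F|\ge\alpha|\mathcal E|$. Then for some oracle every algorithm with at most $T$ queries has risk at least $1-2T\alpha$.*

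*Proof.* The oracle answers $u=\mathbb E_0q$ when this is valid, and the true mean otherwise. Suppose that $u$ is invalid for $\mathbb P_S$, and let $v=\mathbb E_Sq$. Then $|u-v|>1/N$ and $1-v^2<N(u-v)^2/2$, so

$$\operatorname{Var}_0q\le1-u^2\le1-v^2+2|u-v|<3N(u-v)^2 .$$

Let $\mathcal F$ consist of all such $S$ with a given sign of $v-u$. If $\mathcal F$ is nonempty, Cauchy–Schwarz gives

$$\operatorname{Var}_0q/(3N)<\big(\mathbb E_{\mathcal F}[v-u]\big)^2\le\chi^2(\mathcal F)\operatorname{Var}_0q .$$

Hence $|\mathcal F|<\alpha|\mathcal E|$.

Now fix the random choices of the algorithm and consider the queries it makes under the null. For all but a fraction $2T\alpha$ of the alternatives, every null answer is valid, so the transcript and the decision are unchanged. Averaging over $S$ and the random choices proves the claim. □

### A.2. Correlations of Likelihood Ratios

We dominate the model by a sum over walks with nonnegative weights, as in Malioutov et al. (2006). Put

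$$\Gamma=(I-\theta A_0)^{-1},\qquad F_S=\theta\,\Gamma^{1/2}A_S\Gamma^{1/2},\qquad M_S=\sum_{j\ge1}F_S^j .$$

The binomial series shows that $|\Theta_0^{-1/2}|\le\Gamma^{1/2}$ entrywise and that $r(\Gamma^{1/2})^2\le8/7$. So these matrices are symmetric and nonnegative, and $r(F_S)\le1/7$. Moreover,

$$0\preceq M_S-F_S\preceq\tfrac76F_S^2,\qquad0\preceq F_S^2\preceq\tfrac87\theta^2\,\Gamma^{1/2}A_S^2\Gamma^{1/2}.\tag{6}$$

Define

$$Z=Z(S,S')=\tfrac12\langle M_S,F_{S'}\rangle+\tfrac12\langle F_S,M_{S'}\rangle+3\langle F_S^2,F_{S'}^2\rangle\ \ge0 .$$

**Lemma 10.** *We have $\mathbb E_0[\ell_S\ell_{S'}]\le e^Z$ and $Z\le C\theta^2\max\{|S|,|S'|\}$. For every $\mathcal F$,*

$$\mathbb E_{\mathcal F}Z\le C\big(\theta^2\|\mathbb E_{\mathcal F}A_S\|_F^2+\theta^4\|\mathbb E_{\mathcal F}A_S^2\|_F^2\big).\tag{7}$$

*Proof.* Let $K=\theta\Theta_0^{-1/2}A_S\Theta_0^{-1/2}$, and define $K'$ likewise from $S'$. Gaussian integration gives

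$$\log\mathbb E_0[\ell_S\ell_{S'}]=\frac12\log\frac{\det(I+K)\det(I+K')}{\det(I+K+K')}=\sum_{j\ge2}\frac{(-1)^j}{2j}\operatorname{tr}\big[(K+K')^j-K^j-K'^j\big].$$

Write $F=F_S$ and $F'=F_{S'}$. Since $|K|\le F$ and $|K'|\le F'$ entrywise, this is at most $\sum_j(2j)^{-1}\sum_w\operatorname{tr}w$. Here $w$ ranges over the words of length $j$ in $F,F'$ that use both letters.

The words with exactly one $F'$ contribute $\frac12\langle M_S,F'\rangle$. Those with exactly one $F$ contribute $\frac12\langle F,M_{S'}\rangle$.

Every other word uses each letter at least twice. Read cyclically, it contains two disjoint adjacent pairs of unequal letters. Indeed, if there are exactly two changes of letter, both runs have length at least two. If there are four or more, some two of them are disjoint. The trace of such a word is therefore at most $7^{4-j}\|FF'\|_F^2=7^{4-j}\langle F^2,F'^2\rangle$. Since $\sum_{j\ge4}2^j7^{4-j}/(2j)<3$, the first claim follows.

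The second claim holds because $F_S$, $M_S$ and $F_S^2$ have Frobenius norm at most $C\theta\sqrt{|S|}$.

By independence, $\mathbb E_{\mathcal F}Z=\langle\mathbb E_{\mathcal F}M_S,\mathbb E_{\mathcal F}F_S\rangle+3\|\mathbb E_{\mathcal F}F_S^2\|_F^2$. We have $\|\mathbb E_{\mathcal F}F_S\|_F\le\frac87\theta\|\mathbb E_{\mathcal F}A_S\|_F$. The Frobenius norm is monotone on positive semidefinite matrices. So by (6), the averages of $M_S-F_S$ and $F_S^2$ have norm at most $C\theta^2\|\mathbb E_{\mathcal F}A_S^2\|_F$. This gives (7). □

### A.3. Randomly Relabeled Matrices

For a nonnegative $d\times d$ matrix $B$, define

$$a_j(B)=\max_{|U|,|U'|\le j}\|B_{UU'}\|_F,\qquad b_j(B)=\max_{|U|\le j}\frac{\|(B\mathbf 1)_U\|_2}{\sqrt d},\qquad g(B)=\frac{\mathbf 1^\top B\mathbf 1}d,$$

and $\lambda_j=a_j+b_j$. Each of these functions $f$ is convex, homogeneous and entrywise monotone. Each is also invariant under separate permutations of rows and columns. By the Birkhoff–von Neumann theorem, a matrix $P\ge0$ with $r(P)\le1$ lies entrywise below a convex combination of permutation matrices. Hence

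$$f(PBP')\le r(P)\,r(P')\,f(B)\qquad\text{for all }P,P'\ge0.\tag{8}$$

Splitting index sets into $t$ parts, and using (3), we get for integers $t\ge1$ and $j\ge2$

$$a_{tj}\le ta_j,\quad\lambda_{tj}\le t\lambda_j,\quad a_j(A)\le\sqrt{2m_{2j}}\le4\sqrt{m_j},\quad\lambda_j(A)\le5\sqrt{\beta_j}.\tag{9}$$

Let $\pi$ be a uniform permutation of $[d]$, and define $B_\pi$ by $(B_\pi)_{\pi(i)\pi(j)}=B_{ij}$. In the next two lemmas, $B$ and $W$ are symmetric and nonnegative, and $B$ is supported on $[s]\times[s]$. The first adapts the moment method of Janson et al. (2004).

**Lemma 11.** *For $U\subseteq[s]$ and an injection $\phi:U\to[d]$, put*

$$h(\phi)=\sum_{i,j\in U}B_{ij}W_{\phi(i)\phi(j)}+\frac1d\sum_{i\in U}(B\mathbf 1)_i(W\mathbf 1)_{\phi(i)} .$$

*For every nonempty set $\Omega$ of permutations and every integer $p\ge1$,*

$$\big\|\langle W,B_\pi\rangle\mathbb 1_\Omega\big\|_{L_p}\le e^2\Big(\max_{\pi'\in\Omega,\ |U|\le2p}h(\pi'|_U)+g(B)g(W)+\frac{\operatorname{tr}B\operatorname{tr}W}d\Big).\tag{10}$$

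*The maximum is at most $\lambda_{2p}(B)\lambda_{2p}(W)$.*

*Proof.* Write $\langle W,B_\pi\rangle=\sum B_{ij}W_{xy}\mathbb 1\{\pi(i)=x,\pi(j)=y\}$, summed over $i,j\in[s]$ and $x,y\in[d]$. Expand the $p$-th power as a sum over sequences of $p$ quadruples $(i,j,x,y)$.

Call a sequence admissible if some member of $\Omega$ satisfies all its constraints. Only admissible sequences contribute, and their prefixes are admissible. The constraints of such a sequence define an injection $\phi:U\to[d]$, and they hold with probability $(d-|U|)!/d!\le(e/d)^{|U|}$. Give the sequence the weight $(e/d)^{|U|}\prod B_{ij}W_{xy}$. The $p$-th moment is at most the total weight of the admissible sequences of length $p$.

Fix an admissible prefix, with injection $\phi:U\to[d]$. We sum, over the next quadruple, the factor by which the weight is multiplied. There are four cases.

- If $i,j\in U$, the total is at most the first term of $h(\phi)$.
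- If exactly one of $i,j$ lies in $U$, it is at most $2e$ times the second term.
- If $i\ne j$ and both are new, it is at most $e^2g(B)g(W)$.
- If $i=j$ is new, then $x=y$, and it is at most $e\operatorname{tr}B\operatorname{tr}W/d$.

So each step multiplies the total weight by at most the right side of (10), which proves (10). The last claim is Cauchy–Schwarz. □

We will need moments of order $kL$, for which Lemma 11 alone loses a factor $L$. The next lemma removes this loss.

**Lemma 12.** *Let $k\ge2$. If a set $\mathcal F$ of permutations has probability at least $e^{-kL}$, then*

$$\big\|\mathbb E[B_\pi\mid\mathcal F]\big\|_F\le C\Lambda,\qquad\text{where }\Lambda=\lambda_k(B)+g(B)+\operatorname{tr}B/\sqrt d .$$

*Proof.* It suffices to bound $\mathbb E[\Psi\mid\mathcal F]$, where $\Psi=\langle W,B_\pi\rangle$ and $W$ is symmetric and nonnegative with $\|W\|_F=1$. Such a matrix has $g(W)\le1$, $\operatorname{tr}W\le\sqrt d$ and $\lambda_j(W)\le2$.

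Let $R$ be the set of indices of rows of $W$ with squared norm above $1/(kL^3)$, so that $|R|\le kL^3$. Let $\Omega=\{|\pi([s])\cap R|<80k\}$. Since $s/d=e^{1-L}$ and $e^2L^3e^{-L/2}\le216/e<80$,

$$\mathbb P(\Omega^c)\le\binom{|R|}{80k}\Big(\frac sd\Big)^{80k}\le\Big(\frac{e^2L^3e^{-L}}{80}\Big)^{80k}\le e^{-40kL}.$$

Take $p=\lceil kL\rceil\le2kL$. Let $\phi=\pi'|_U$, with $\pi'\in\Omega$, $U\subseteq[s]$ and $|U|\le2p$. The set $U_1=\phi^{-1}(R)$ has at most $80k$ elements. The rows of $W$ indexed by $\phi(U\setminus U_1)$ have total squared norm at most $4/L^2$.

In $h(\phi)$, separate the terms whose indices all lie in $U_1$ from the others. Apply Cauchy–Schwarz to each part, using $(W\mathbf 1)_x\le\sqrt d\,\|W_{x\cdot}\|_2$. With (9), this gives

$$h(\phi)\le\lambda_{80k}(B)+\frac{\sqrt8}L\lambda_{2p}(B)\le\Big(80+\frac{\sqrt8\,\lceil4L\rceil}L\Big)\lambda_k(B)\le95\lambda_k(B).$$

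Lemma 11 now gives $\|\Psi\mathbb 1_\Omega\|_{L_p}\le C\Lambda$. Applied to the set of all permutations with exponent two, it also gives $\|\Psi\|_{L_2}\le C\Lambda$. By Hölder's inequality,

$$\mathbb E[\Psi\mid\mathcal F]\le\mathbb P(\mathcal F)^{-1/p}\|\Psi\mathbb 1_\Omega\|_{L_p}+\frac{\mathbb P(\Omega^c)^{1/2}}{\mathbb P(\mathcal F)}\|\Psi\|_{L_2}\le(e+1)C\Lambda.\qquad\square$$

### A.4. Proof of Theorem 3

We first bound the moments of $Z$.

**Lemma 13.** *Let $S,S'$ be independent and uniform on $\mathcal E_H$. Then $\|Z\|_{L_p}\le C\sigma_{2p}^2$ for all integers $p\ge1$. If $0\le t\omega\le c$, then $\mathbb Ee^{tZ}\le1+Ct\omega$.*

*Proof.* Fix $S$ and write $A_{S'}=A_\pi$. Put $W=\Gamma^{1/2}M_S\Gamma^{1/2}$ and $W'=\Gamma^{1/2}F_S^2\Gamma^{1/2}$, so that $0\le W'\le W$. By (6),

$$\langle M_S,F_{S'}\rangle=\langle W,\theta A_\pi\rangle,\qquad\langle F_S^2,F_{S'}^2\rangle\le\tfrac87\langle W',\theta^2(A^2)_\pi\rangle .$$

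We have $W=P(\theta A_S)\Gamma$, where $P=\Gamma^{1/2}(I-F_S)^{-1}\Gamma^{1/2}\ge0$ and $r(P)r(\Gamma)\le2$. By (8) and (9), each of $W$, $W'$, $\theta A$ and $\theta^2A^2$ therefore satisfies $\lambda_{2p}\le10\theta\sqrt{\beta_{2p}}$ and $g\le4\theta m/d$. The traces satisfy

$$\operatorname{tr}A=0,\qquad\operatorname{tr}(\theta^2A^2)=2\theta^2m,\qquad\operatorname{tr}W'\le\tfrac87\|F_S\|_F^2\le3\theta^2m .$$

By Lemma 11, both inner products have $L_p$ norm at most $C(\theta^2\beta_{2p}+\theta^4m^2/d)\le C\sigma_{2p}^2$, conditionally on $S$. The remaining term of $Z$ is handled by exchanging $S$ and $S'$.

For the second claim, $\beta_{2p}\le2p\mu'+p\beta_2$ gives $\sigma_{2p}^2\le4p\omega$. Hence

$$\mathbb Ee^{tZ}-1\le\sum_{p\ge1}\frac{(Cpt\omega)^p}{p!}\le\sum_{p\ge1}(eCt\omega)^p.\qquad\square$$

To prove the theorem, write $\sigma=\sigma_k$. Since $N\ge L^2$, we have $L\sigma\le\kappa_1$. Also $\theta\le\sigma$ and $\mu'\le\Delta/2$, so (2) gives $\omega\le\sigma/16+\sigma^2$. For small $\kappa_1$, Lemma 13 yields $\mathbb Ee^{2Z}\le4$.

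Let $\mathcal F\subseteq\mathcal E_H$ satisfy $|\mathcal F|\ge e^{-kL}|\mathcal E_H|$, and let $p=\lceil kL\rceil$. For $z\ge0$ we have $e^z-1\le2z+z^pe^z$. By Lemma 10,

$$\chi^2(\mathcal F)\le2\,\mathbb E_{\mathcal F}Z+e^{2kL}\,\mathbb E[Z^pe^Z],\tag{11}$$

where the last expectation is over independent uniform copies in $\mathcal E_H$.

For the first term, apply Lemma 12 to the permutations that map $H$ to a member of $\mathcal F$, with $B=\theta A$ and with $B=\theta^2A^2$. In both cases (8) and (9) give $\Lambda\le C\sigma$. So (7) yields $\mathbb E_{\mathcal F}Z\le C\sigma^2$.

For the second term, Cauchy–Schwarz, Lemma 13 and (3) give

$$e^{2kL}\,\mathbb E[Z^pe^Z]\le2\big(e^2\|Z\|_{L_{2p}}\big)^p\le2(C\sigma_{4p}^2)^p\le2(C_1L^2\sigma^2)^p$$

for an absolute constant $C_1$. Choose $\kappa_1$ with $C_1\kappa_1^2\le1/e$. Since $p\ge L$, the last expression is at most $2C_1\sigma^2L^2e^{1-L}\le C\sigma^2$.

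Thus $\chi^2(\mathcal F)\le C\kappa_1^2/N\le1/(3N)$ for small $\kappa_1$. Lemma 9 with $\alpha=e^{-kL}/\rho$ completes the proof. □

### A.5. Proof of Proposition 5

We may assume $\zeta^k\ge e$, since otherwise the conclusion is vacuous. Let $|\mathcal F|\ge\zeta^{-k/2}|\mathcal E|$. Draw $S,S'$ independently and uniformly from $\mathcal F$, and put $J=V(S)\cap V(S')$ and $t=\lceil|J|/k\rceil$. By (4), the event $t\ge i+2$ has probability at most $\zeta^k\zeta^{-(i+1)k}\le e^{-i}$. So $\mathbb E_{\mathcal F}t^2\le C$.

Since $\theta^2|S|\le1$, Lemma 10 gives $Z\le C$. Therefore

$$\chi^2(\mathcal F)\le C\,\mathbb E_{\mathcal F}Z\le C\theta^2\,\mathbb E_{\mathcal F}\big[\langle A_S,A_{S'}\rangle+\theta^2\langle A_S^2,A_{S'}^2\rangle\big].$$

Both inner products involve only entries in $J\times J$. The first equals $2|S\cap S'|\le2\mu|J|^2$, and the entries of $A_S^2$ are at most $\Delta$. So the bracket is at most $(2\mu+\theta^2\Delta^2)t^2k^2$. By Cauchy–Schwarz, (8) and (9), it is also at most $2a_{tk}(A_S)a_{tk}(A_{S'})\le32t^2m_k$. Hence $\chi^2(\mathcal F)\le1/(3N)$ for small $c$, and Lemma 9 applies. □

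## B. Proofs for §3.2

### B.1. Proof of Theorem 6

Take $\kappa_2\ge4$. Then $N\ge16$ and $i_*\le\log_2N$, which gives the query count. The test never rejects under the null, so fix $S\in\mathcal E_H$.

*Step 1: some statistic has a large mean.* Since $\Theta_0=\Theta_S-\theta A_S$, the covariance of $Y$ under $\mathbb P_S$ is

$$\Theta_0\Theta_S^{-1}\Theta_0=\Theta_0-D,\qquad D=\theta A_S-\theta^2A_S\Theta_S^{-1}A_S .$$

Thus $\mathbb E_0Q_W=0$ and $\mathbb E_SQ_W=-\langle W,D\rangle$. The Neumann series gives $D\ge\theta A_S-\theta PA_S$ entrywise, where $P=\theta A_S(I-\theta A_0-\theta A_S)^{-1}\ge0$ and $r(P)\le1/6$.

Choose the scan and degree matrices that are aligned with $S$. By (8) and (9),

$$\begin{aligned}
\text{scan:}\quad&\langle W,D\rangle\ge\theta\sqrt{2m_k}-\tfrac16\theta\,a_k(A)\ge\tfrac12\theta\sqrt{m_k},\\
\text{degree:}\quad&\langle W,D\rangle\ge\tfrac56\theta\,b_{k-1}(A)\ge\tfrac12\theta\Big(\tfrac1d\textstyle\sum_{i\le k}\Delta_i^2\Big)^{1/2},\\
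W=\mathbf 1\mathbf 1^\top/d:\quad&\langle W,D\rangle\ge\tfrac56\theta\,g(A)\ge\theta m/d,\\
W=I/\sqrt d:\quad&-\langle W,D\rangle=\theta^2\operatorname{tr}(A_S\Theta_S^{-1}A_S)/\sqrt d\ge\theta^2m/\sqrt d .
\end{aligned}$$

The last line uses $\Theta_S^{-1}\succeq\frac45I$. The four right sides sum to at least $\sigma_k/2$. So some $Q=Q_W$ has $|\mathbb E_SQ|\ge\sigma_k/8$.

*Step 2: the queries detect this mean.* Under both $\mathbb P_0$ and $\mathbb P_S$, the covariance of $Y$ has norm at most two. Hence $Q-\mathbb EQ$ has the form $\sum_i\gamma_i(z_i^2-1)$, with independent standard normal $z_i$ and $\sum_i\gamma_i^2\le4$. Its fourth moment is at most $C$.

Suppose that the test accepts under $\mathbb P_S$. For a slice $f=f_i^\pm$ of $Q$, put $u=\mathbb E_0f$ and $v=\mathbb E_Sf$. The answer to $2f-1$ is valid for both distributions, so

$$2|u-v|\le2/N+\sqrt{8u/N}+\sqrt{8v/N}.$$

Since $\sqrt{8v/N}\le\sqrt{8u/N}+|u-v|+2/N$, it follows that $|u-v|\le4/N+6\sqrt{u/N}$.

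The function $\bar Q=\sum_i(t_i-t_{i-1})(f_i^+-f_i^-)$ equals $Q$ clipped to $[-t_{i_*},t_{i_*}]$, and $\sqrt N\le t_{i_*}<2\sqrt N$. For $i\ge2$, we have $t_i-t_{i-1}=t_{i-1}$, and Markov's inequality gives $u\le C/t_{i-1}^4$. Summing over the slices yields

$$|\mathbb E_S\bar Q-\mathbb E_0\bar Q|\le C/\sqrt N .$$

Clipping changes the mean of a random variable by at most its second moment divided by $t_{i_*}$. Thus $|\mathbb E_0\bar Q|\le C/\sqrt N$.

If $\nu=\mathbb E_SQ\ge0$, then $Q\ge Q-\nu+\min\{\nu,1\}$, and the right side has bounded second moment under $\mathbb P_S$. Clipping is monotone, so $\mathbb E_S\bar Q\ge\min\{\nu,1\}-C/\sqrt N$. The case $\nu<0$ is symmetric.

Acceptance therefore implies $\min\{1,\sigma_k/8\}\le C/\sqrt N$. This is false when $\kappa_2$ is large enough. □

### B.2. Proof of Proposition 8

By Lemmas 10 and 13, the uniform mixture of the $\mathbb P_S^{\otimes n}$ has $\chi^2$ divergence at most $\mathbb Ee^{nZ}-1\le Cn\omega$ from $\mathbb P_0^{\otimes n}$, provided $n\omega\le c$. The risk is at least one minus the total variation distance, hence at least $1-C\sqrt{n\omega}$. For $n\omega>c$ this bound is vacuous once $C$ is large.

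For the upper bound we use the Hanson–Wright inequality (Rudelson & Vershynin, 2013) in the following form. For $n$ independent copies of a centered Gaussian vector $Y$ whose covariance has norm at most two, the sample mean of $Y^\top WY$ is within

$$C\big(\|W\|_F\sqrt{t/n}+\|W\|\,t/n\big)$$

of its expectation, with probability at least $1-2e^{-t}$.

If $\sigma_2^2\ge\omega/2$, use all the matrices of §3.2 with $k=2$, and take $t=4\log d$. Reject when the sample mean of some $Q_W$ exceeds $\sigma_2/16$ in absolute value. The deviation bound is at most $C\sqrt{\log d/n}<\sigma_2/16$.

Otherwise $\theta^2\mu'\ge\omega/2$. Choose $k$ with $m_k=k\mu'$, use the scan matrices with rejection level $\theta\sqrt{m_k}/4$, and take $t=2k\log d$. Since $\|W\|\le\Delta/\sqrt{m_k}$, the ratio of the deviation bound to this level is at most

$$C\bigg(\sqrt{\frac{\log d}{n\theta^2\mu'}}+\theta\Delta\,\frac{\log d}{n\theta^2\mu'}\bigg)<1 .$$

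In both cases, Step 1 of §B.1 and a union bound give risk $O(d^{-2})$. □
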